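\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathcal F}
\newcommand{\WW}{\mathcal W}
\newcommand{\Pre}{\mathcal P}
\newcommand{\muf}{\langle\mu,f\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\esssup}{\operatorname{ess\,sup}}

\begin{document}

\title[Cell death and the speed of deviations]
{Cell death and the speed of deviations for bifurcating autoregressive
processes with unbounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

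\begin{abstract}
We study the first order bifurcating autoregressive process with missing
data on a binary Galton-Watson tree with mean offspring $1<m<2$. The slopes
are non-zero and smaller than one in modulus, and the noise is Gaussian or,
more generally, has Weibull-type tails. Conditionally on the martingale
limit of the tree exceeding a fixed positive level, we bound the probability
of a fixed deviation of the average of a bounded function at generation $r$.
We prove matching bounds for a class of functions with limits at infinity,
for deviations below an explicit level. In that setting, with Gaussian
noise, the speed is $m^r$ if and only if $\alpha_0^2+\alpha_1^2<1$, where
$\alpha_0,\alpha_1$ are the slopes used when both daughters live. This
threshold does not depend on the death probabilities, but it is in general
not the threshold of the process without death. At the threshold the speed
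is divided by an explicit power of $r$. Above it, the speed is
$m^{\theta r+c\sqrt r+o(\sqrt r)}$ with explicit $\theta<1$ and $c$. Unless
all the slopes that occur have the same modulus, $c$ increases with the size
of the deviation, so that no single speed serves for all deviations.
\end{abstract}

\maketitle

\noindent\textit{Key words: Bifurcating Markov chains, Galton-Watson
processes, bifurcating autoregressive process with missing data, deviation
inequalities, Lyapunov exponent, phase transition.}

\section{Introduction}

Bifurcating autoregressive (BAR) processes describe a quantity, such as the
growth rate of a bacterium, which a cell passes on to its two daughters
through noisy affine maps. They go back to Cowan and Staudte \cite{CS}. Guyon
\cite{Gu} studied the asymmetric Gaussian version, as an example of a
bifurcating Markov chain, in order to test for aging in E.~coli. Delmas and
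Marsalle \cite{DM} allowed cells to die, so that the process is indexed by a
Galton-Watson (GW) tree. A related model of missing data is studied in
\cite{SGM}.

Bitseki Penda \cite{BP} proved deviation inequalities for empirical averages
on such a tree. As in Athreya \cite{At}, they hold conditionally on
$\{W\ge a\}$, where $W$ is the limit of the normalized population size. They
require uniform geometric ergodicity along a lineage. Accordingly, \cite{BP}
presents the Gaussian model with missing data, and then applies the
inequalities to a version with bounded noise.

We ask what happens in the Gaussian model itself. A single large noise term
can now be felt for many generations. Deaths are independent of the noise,
but in a rare event the two can cooperate: the lineages that forget quickly
die, and those that remember survive. \emph{Does this cooperation change the
speed of deviations, and by how much?}

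It does, and we compute the change. The usual speed is the size $m^r$ of the
population, where $m$ is the mean number of living daughters. For Gaussian
noise, non-zero slopes in $(-1,1)$ and any $1<m<2$, this speed holds for all
bounded functions if and only if the slopes $\alpha_0,\alpha_1$ of a division
with two living daughters satisfy $\alpha_0^2+\alpha_1^2<1$. Without death,
the weaker condition $2|\alpha_0\alpha_1|<1$ is enough.

\subsection{The model}\label{s:model}

We label cells by finite words over $\{0,1\}$. The ancestor is the empty word
$\varnothing$, the daughters of $u$ are $u0$ and $u1$, and $|u|$ is the length
of $u$. We write $u\preceq v$ if $u$ is a prefix of $v$. Let
$\G_r=\{0,1\}^r$ and $\T_r=\G_0\cup\dots\cup\G_r$. The ancestor is alive and
has a real trait $X_\varnothing$. A living cell $u$ with trait $X_u$ reproduces
as follows.
\begin{itemize}
\item With probability $p_{1,0}$ both daughters live, and
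\[
X_{u0}=\alpha_0X_u+\beta_0+\varepsilon_{u0},\qquad
X_{u1}=\alpha_1X_u+\beta_1+\varepsilon_{u1}.
\]
\item For $\iota\in\{0,1\}$, with probability $p_\iota$ only $u\iota$ lives,
and $X_{u\iota}=\alpha'_\iota X_u+\beta'_\iota+\varepsilon'_{u\iota}$.
\item With the remaining probability, which may be zero, no daughter lives.
\end{itemize}
The types of the divisions, the initial trait and the three i.i.d.\ families
$(\varepsilon_{u0},\varepsilon_{u1})_u$, $(\varepsilon'_{u0})_u$,
$(\varepsilon'_{u1})_u$ are independent. We call
$\alpha_0,\alpha_1,\alpha_0',\alpha_1'$ the \emph{slopes}. In the
\emph{Gaussian model} the three noise laws are centered non-degenerate
Gaussian laws, and $\E e^{cX_\varnothing^2}<\infty$ for some $c>0$. The noises
of two sisters may be correlated.

\subsection{Definitions}

For a set $J$ of words, let $J^*$ be the set of its living cells, and put
\[
M_{J^*}(f)=\sum_{v\in J^*}f(X_v),\qquad
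\overline M_{J^*}(f)=\frac{M_{J^*}(f)}{|J^*|}\quad\text{if }J^*\neq\emptyset .
\]
The sizes $N_r=|\G_r^*|$ form a GW process with mean $m=2p_{1,0}+p_0+p_1$. We
set $W=\lim m^{-r}N_r$, so that $\E W=1$ when $m>1$. Let $\FF_r$ be the
$\sigma$-field generated by $\T_r^*$ and the traits of its cells.

Let $(\mathsf a_i,\mathsf b_i)_{i\ge1}$ be i.i.d.\ pairs. For
$\iota\in\{0,1\}$, each is distributed as
$(\alpha_\iota,\beta_\iota+\varepsilon_\iota)$ with probability $p_{1,0}/m$,
and as $(\alpha'_\iota,\beta'_\iota+\varepsilon'_\iota)$ with probability
$p_\iota/m$. The \emph{embedded Markov chain} has kernel
$Qf(x)=\E f(\mathsf a_1x+\mathsf b_1)$. Put
\[
\Pi_j=\mathsf a_1\cdots\mathsf a_j,\qquad
Z_j=\sum_{i=1}^j\Pi_{i-1}\mathsf b_i .
\]
Induction on $j$ gives the identities (see \cite{DM})
\begin{equation}\label{e:mto}
\E\big[M_{\G_j^*}(f)\mid X_\varnothing=x\big]=m^jQ^jf(x),\qquad
Q^jf(x)=\E f(\Pi_jx+Z_j).
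\end{equation}
Under the hypotheses below, $Z_j$ converges almost surely, and the law $\mu$
of its limit is invariant for $Q$.

Throughout, $\HH_r$ stands either for $\G_r$ or for $\T_r$, and every result
holds for both choices. We fix $a>0$ and study, for bounded measurable $f$ and
fixed $\delta>0$, the growth as $r\to\infty$ of
\[
I_r(f,\delta)=-\log\PP\Big(\overline M_{\HH_r^*}(f)-\muf>\delta\ \Big|\
W\ge a\Big).
\]
We call this growth the \emph{speed} of the deviation.

On the complete binary tree, exponential inequalities under uniform
ergodicity are proved in \cite{BDG,BHO}, and inequalities for least-squares
estimators in \cite{BD}. The closest work on averages with unbounded noise is
that of Bitseki Penda, Escobar-Bach and Guillin \cite{BEG}, which also
concerns the complete tree. For the Gaussian BAR process their results give
the speed $2^r$ for Lipschitz functions when $|\alpha_0|+|\alpha_1|<\sqrt2$.
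The condition $\alpha_0^2+\alpha_1^2<1$ is the contraction assumption under
which they get a dimension-free $T_2$ inequality. They name GW trees as a
non-trivial extension \cite[Remark 1.3]{BEG}. All these inequalities bound
the probability from above. To our knowledge, neither matching lower bounds
nor the effect of death were known for the averages considered here.

Our proofs separate an initial phase, in which the population is steered,
from a final phase, in which it evolves freely. This scheme, and the use of a
concentration estimate like Lemma \ref{l:conc}, come from work of Louidor and
Perkins \cite{LP} and of Chen and He \cite{CH} on the empirical distribution
of a branching random walk. For Weibull steps, the cost of steering such a
walk is an energy on the tree, see \cite{CH,ZZ}. In our setting the effect of
a noise term decays at a rate that depends on the lineage. The main task is
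therefore to optimize over the noise and the shape of the tree together
(Lemmas \ref{l:amp} and \ref{l:pattern}).

Section \ref{s:main} states the results. Section \ref{s:appli} applies them
to the empirical distribution function in the Gaussian model. The proofs are
in Section \ref{s:proofs}.

\section{Main results}\label{s:main}

We use the following hypotheses.
\begin{enumerate}
\item[\textbf{(H1):}] $1<m<2$.
\item[\textbf{(H2):}] The four slopes belong to $(-1,1)\setminus\{0\}$.
\item[\textbf{(H3):}] There are $\gamma>0$ and $C>0$ such that
$\E\exp(|X_\varnothing|^\gamma/C)<\infty$ and each of the three noise laws (on
$\R^2$, $\R$ and $\R$) has a density lying between $C^{-1}e^{-C|x|^\gamma}$
and $Ce^{-|x|^\gamma/C}$.
\end{enumerate}

\begin{remark}
The Gaussian model satisfies (H3) with $\gamma=2$. We do not assume
$m>\sqrt2$, and extinction is allowed. Hypothesis (H1) implies
$0<p_{1,0}<1$. It also implies $\PP(W\ge a)>0$ for every $a$, because
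$\E[W\mid\FF_k]=(2/m)^k$ when all the cells of $\T_k$ are alive.
\end{remark}

The regime is decided by
\[
\kappa=|\alpha_0|^\gamma+|\alpha_1|^\gamma .
\]
The embedded chain enters through its contraction rate and the corresponding
variance,
\[
\chi=-\E\log|\mathsf a_1|>0,\qquad
\sigma^2=\operatorname{Var}(\log|\mathsf a_1|),\quad\sigma\ge0 .
\]
For $q\in[0,1]$ let
\[
H(q)=-q\log q-(1-q)\log(1-q),\qquad
\ell(q)=-q\log|\alpha_0|-(1-q)\log|\alpha_1| .
\]
We call a pair $(s,q)\in[0,\infty)\times[0,1]$ \emph{admissible} if
\begin{equation}\label{e:adm}
sH(q)\le\log m\qquad\text{and}\qquad s\big(\log2-H(q)\big)\le\log(2/m).
\end{equation}
Adding the two inequalities gives $s\le1$. We set
\begin{equation}\label{e:Gamma}
\Gamma=\max_{(s,q)\text{ admissible}}s\Big(\frac{H(q)}\gamma-\ell(q)\Big),
\qquad \theta=\frac{\chi}{\chi+\Gamma}.
\end{equation}
We have $\max_q(H(q)-\gamma\ell(q))=\log\kappa$, and under (H1) every pair
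with $s$ small enough is admissible. Hence $\theta<1$ if and only if
$\kappa>1$. For the case $\kappa=1$ we also need
\[
\tau=\begin{cases}
\big(1-\frac1\gamma\big)^+&\text{if }|\alpha_0|=|\alpha_1|,\\[2pt]
\big(1-\frac3{2\gamma}\big)^+&\text{if }|\alpha_0|\ne|\alpha_1|.
\end{cases}
\]

\begin{thm}\label{t:upper}
Assume {\rm(H1)--(H3)}. Let $f$ be bounded and measurable, and let
$\delta,\eta>0$. Then, for some $c>0$ and all large $r$,
\begin{itemize}
\item if $\kappa<1$, then $I_r(f,\delta)\ge c\,m^r$;
\item if $\kappa=1$, then $I_r(f,\delta)\ge m^r\,r^{-\tau(\log m)/\chi-\eta}$;
\item if $\kappa>1$, then $I_r(f,\delta)\ge m^{(\theta-\eta)r}$.
\end{itemize}
\end{thm}

To state when these bounds are attained, we need a hypothesis on $f$.
\begin{enumerate}
\item[\textbf{(H4):}] The function $f$ is bounded and measurable, and has
limits $f(+\infty)$ and $f(-\infty)$. Either these limits are equal, or the
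four slopes are positive.
\end{enumerate}
We then put
\[
\Delta=\Delta(f)=\max\{f(+\infty),f(-\infty)\}-\muf .
\]
Let $\Phi$ be the standard normal distribution function. We write
$x_r\asymp y_r$ if $x_r/y_r$ lies between two positive constants for all
large $r$.

\begin{thm}\label{t:exact}
Assume {\rm(H1)--(H4)} and let $0<\delta<\Delta$. Then, as $r\to\infty$,
\begin{itemize}
\item if $\kappa<1$, then $I_r(f,\delta)\asymp m^r$;
\item if $\kappa=1$, then $I_r(f,\delta)=m^r\,r^{-\tau(\log m)/\chi+o(1)}$;
\item if $\kappa>1$, then
\begin{equation}\label{e:main}
\log_m I_r(f,\delta)=\theta r+\frac{\sigma\sqrt{1-\theta}}{\chi+\Gamma}\,
\Phi^{-1}\Big(\frac\delta\Delta\Big)\sqrt r+o(\sqrt r).
\end{equation}
\end{itemize}
\end{thm}

When $\sigma>0$, the coefficient of $\sqrt r$ tends to $+\infty$ as
$\delta\uparrow\Delta$. Beyond $\Delta$ the usual speed returns.

\begin{thm}\label{t:large}
Assume {\rm(H1)--(H4)} and $\sigma>0$. Suppose that
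$\max(\Delta,0)<\delta<\esssup f-\muf$, where the essential supremum is taken
for Lebesgue measure. Then $I_r(f,\delta)\asymp m^r$, whatever the value of
$\kappa$.
\end{thm}

The next result shows that death matters for the position of the threshold.

\begin{thm}\label{t:nodeath}
Assume $p_{1,0}=1$, {\rm(H2)}, {\rm(H3)} and
$2|\alpha_0\alpha_1|^{\gamma/2}<1$. For every bounded measurable $f$ and
every $\delta>0$ there is $c>0$ such that, for all large $r$,
\[
\PP\big(\overline M_{\HH_r}(f)-\muf>\delta\big)\le\exp(-c\,2^r).
\]
\end{thm}

Note that $2|\alpha_0\alpha_1|^{\gamma/2}\le\kappa$, with equality only if
$|\alpha_0|=|\alpha_1|$.

\begin{remark}
Suppose that $\kappa>1$ and $\sigma>0$ in Theorem \ref{t:exact}. By
\eqref{e:main}, $I_r(f,\delta')/I_r(f,\delta)\to\infty$ whenever
$0<\delta<\delta'<\Delta$. So, for any sequence $(s_r)$, the ratio
$I_r(f,\delta)/s_r$ has a positive finite limit for at most one
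$\delta\in(0,\Delta)$. In this sense no large deviation principle, at any
speed, describes these deviations.
\end{remark}

\begin{remark}
Formula \eqref{e:Gamma} reflects the event built in the proof. At a cost of
about $m^k$ one can prescribe the first $k$ generations of a tree with about
$m^k$ cells. Large noise terms are placed at generation $(1-s)k$. During the
next $sk$ generations, only the lineages that use the slope $\alpha_0$ with
frequency $q$ keep branching. Each noise term is then shared by $e^{skH(q)}$
cells, so it can be as large as $e^{skH(q)/\gamma}$, and it is damped by the
factor $e^{-sk\ell(q)}$. The constraints \eqref{e:adm} say that this
selection is compatible with having $m^k$ cells at generation $k$. The traits
thus reach the size $e^{\Gamma k}$. Afterwards they decay at the rate $\chi$,
and $k=\theta r$ solves $\Gamma k=\chi(r-k)$.
\end{remark}

\section{Application: the distribution of growth rates in the Gaussian model}
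\label{s:appli}

Consider the Gaussian model of Section \ref{s:model}, with $1<m<2$ and the
four slopes in $(0,1)$. The distribution function $F$ of $\mu$ is estimated by
$F_r(x)=\overline M_{\HH_r^*}(\mathbf 1_{(-\infty,x]})$. Put
\[
J_r(\delta)=-\log\PP\Big(\sup_{x\in\R}|F_r(x)-F(x)|>\delta\ \Big|\ W\ge a\Big).
\]
For an independent sample, the corresponding quantity is of the order of the
sample size.

\begin{prop}\label{p:ks}
In this model, for every $\delta\in(0,1)$,
\begin{itemize}
\item if $\alpha_0^2+\alpha_1^2<1$, then $J_r(\delta)\asymp m^r$;
\item if $\alpha_0=\alpha_1=1/\sqrt2$, then
$J_r(\delta)=m^r\,r^{-(\log m)/(2\chi)+o(1)}$;
\item if $\alpha_0^2+\alpha_1^2=1$ and $\alpha_0\ne\alpha_1$, then
$J_r(\delta)=m^r\,r^{-(\log m)/(4\chi)+o(1)}$;
\item if $\alpha_0^2+\alpha_1^2>1$, then
\[
\log_mJ_r(\delta)=\theta r+\frac{\sigma\sqrt{1-\theta}}{\chi+\Gamma}\,
\Phi^{-1}(\delta)\sqrt r+o(\sqrt r).
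\]
\end{itemize}
\end{prop}

For example, let $\alpha_0=0.9$ and $\alpha_1=0.5$. Then
$2\alpha_0\alpha_1=0.9$ and $\alpha_0^2+\alpha_1^2=1.06$. Without death,
bounded averages concentrate at the speed of the population size, by Theorem
\ref{t:nodeath}. For every $m\in(1,2)$, however close to $2$, the speed
$J_r(\delta)$ is a strictly smaller power of the population size.

\begin{remark}
The exponent often has a closed form. Define $\gamma_*$ by
$\alpha_0^{\gamma_*}+\alpha_1^{\gamma_*}=1$, and suppose that $\gamma_*>2$,
which is the last case above. We have $H\le\gamma_*\ell$, with equality at
$q_*=\alpha_0^{\gamma_*}$. The first constraint in \eqref{e:adm} therefore
gives $\Gamma\le(1/2-1/\gamma_*)\log m$. If $\log m\le H(q_*)$, the pair
$(\log m/H(q_*),q_*)$ is admissible and attains this bound. In that case
\[
\frac1{\theta\log m}=\frac1{\log m}+\frac1\chi\Big(\frac12-\frac1{\gamma_*}\Big).
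\]
In particular, if all the slopes equal $\alpha>1/\sqrt2$, then
\[
\lim_{r\to\infty}\frac{r}{\log J_r(\delta)}
=\frac1{\log m}-\frac1{\log2}+\frac1{\log(\alpha^{-2})}.
\]
The threshold $\alpha=1/\sqrt2$ differs from the value $m\alpha=\sqrt2$ at
which the bounds of \cite{BP} change form. It also differs from the
Kesten-Stigum value $m\alpha^2=1$ that appears in central limit theorems for
branching systems (compare \cite{AM}). The three values agree only for $m=2$.
\end{remark}

\section{Proofs of the main results}\label{s:proofs}

The positive constants $c,C$ may change from line to line. They may depend on
the model and on $a,f,\delta,\eta$, but never on a generation number. We write
$g=f-\muf-\delta$. On $\{W\ge a\}$, the deviation event is then
$\{M_{\HH_r^*}(g)>0\}$.

For a living cell $v\neq\varnothing$ with mother $u$, write
$X_v=A_vX_u+\zeta_v$, where $A_v$ is the slope and $\zeta_v$ is the intercept
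plus the noise. With $\zeta_\varnothing=X_\varnothing$,
\begin{equation}\label{e:expand}
X_v=\sum_{u\preceq v}A_{u,v}\zeta_u,\qquad
A_{u,v}=\prod_{u\prec w\preceq v}A_w .
\end{equation}
Let $\underline\alpha>0$ be the smallest modulus of a slope.

When (H4) is assumed, we may suppose that $f(+\infty)\ge f(-\infty)$, since
changing $X$ into $-X$ preserves the slopes and the hypotheses. We put
$x^\sharp=x$ if the four slopes are positive, and $x^\sharp=|x|$ otherwise.
Then $f(x)\to\muf+\Delta$ as $x^\sharp\to+\infty$.

\subsection{Two lemmas on the free evolution}

Let $t_j=\E|\HH_j^*|\ge m^j$. Put $R_j=Q^j$ if $\HH=\G$, and
$R_j=t_j^{-1}\sum_{i=0}^jm^iQ^i$ if $\HH=\T$. For $v\in\G_k^*$, let
$M_j^v(g)$ be the sum of $g(X_{vw})$ over the living cells $vw$ with
$w\in\HH_j$. Then
\begin{equation}\label{e:split}
\Big|M_{\HH_{k+j}^*}(g)-\sum_{v\in\G_k^*}M_j^v(g)\Big|
\le\|g\|_\infty|\T_k^*| .
\end{equation}

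\begin{lem}\label{l:conc}
We have $\E e^{\lambda_0W}\le e$ for some $\lambda_0>0$. For every $\eta>0$
there is $c>0$ such that, for all $k,j\ge0$,
\begin{gather}
\PP\Big(\Big|\sum_{v\in\G_k^*}\Big(\frac{M_j^v(g)}{t_j}-R_jg(X_v)\Big)\Big|
>\eta N_k\ \Big|\ \FF_k\Big)\le2e^{-cN_k},\label{e:conc}\\
\PP\big(m^kW<N_k/2\mid\FF_k\big)\le2e^{-cN_k}.\label{e:concW}
\end{gather}
\end{lem}

\begin{proof}
Let $W_j=m^{-j}N_j$. Offspring numbers lie in $[0,2]$, so Hoeffding's lemma
gives $\E e^{\lambda W_{j+1}}\le\E e^{\lambda(1+m^{-j})W_j}$ for
$0\le\lambda\le1$. With $\lambda_0=\prod_{j\ge0}(1+m^{-j})^{-1}$ we get
$\E e^{\lambda_0W_j}\le e$ for all $j$. The same bound holds for
$|\HH_j^*|/t_j$ by convexity, and for $W$ by Fatou's lemma.

Given $\FF_k$, the variables $M_j^v(g)/t_j$ are independent, and have means
$R_jg(X_v)$ by \eqref{e:mto}. Each is bounded in modulus by a copy of
$\|g\|_\infty|\HH_j^*|/t_j$. Bernstein's inequality for variables with a
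uniformly bounded exponential moment gives \eqref{e:conc}. It also gives
\eqref{e:concW}, because $m^kW$ is, given $\FF_k$, a sum of $N_k$ independent
copies of $W$.
\end{proof}

\begin{lem}\label{l:forget}
\begin{enumerate}
\item[(a)] If $f$ is bounded and measurable and $0<\chi'<\chi$, then
\[
\sup\{|R_jf(x)-\muf|:\ |x|\le e^{\chi'j}\}\longrightarrow0 .
\]
\item[(b)] Assume {\rm(H4)} and $0<\delta<\Delta$, and put
$z_\delta=\sigma\Phi^{-1}(\delta/\Delta)$. Then
\begin{align*}
\limsup_{j\to\infty}\ \sup\{R_jg(x):\ |x|\le e^{\chi j+z\sqrt j}\}&<0
\qquad\text{if }z<z_\delta,\\
\liminf_{j\to\infty}\ \inf\{R_jg(x):\ x^\sharp\ge e^{\chi j+z\sqrt j}\}&>0
\qquad\text{if }z>z_\delta.
\end{align*}
\item[(c)] Assume {\rm(H4)} and $\sigma>0$. Then
$\limsup_j\sup_xR_jf(x)\le\muf+\max(\Delta,0)$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $\muf=0$. The noise has a density, so $Qf$ is bounded and
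continuous. If $(x_i)$ is bounded, then $\Pi_ix_i+Z_i$ converges almost surely
to a variable of law $\mu$, and so
$Q^{i+1}f(x_i)\to\langle\mu,Qf\rangle=0$. Thus $Q^if\to0$ uniformly on compact
sets. With $Z^*=\sup_n|Z_n|<\infty$, dominated convergence gives
\[
\rho_i:=\E\sup_{|y|\le1+Z^*}|Q^if(y)|\longrightarrow0 .
\]

Now let $(x_j)$ be a real sequence such that
\begin{equation}\label{e:escape}
\big|\log|\Pi_jx_j|\big|\longrightarrow\infty\quad\text{in probability},
\end{equation}
with $\log0=-\infty$. Let $B_j=\{|\Pi_jx_j|>1\}$. We claim that, under (H4),
\begin{equation}\label{e:claim}
R_jf(x_j)=f(\sgn(x_j)\infty)\,\PP(B_j)+o(1),
\end{equation}
and that, without (H4), $R_jf(x_j)\to0$ if $\PP(B_j)\to0$.

The kernel $R_j$ is a convex combination of the $Q^{j-l}$, in which $Q^{j-l}$
has weight at most $m^{-l}$. It is thus enough to prove the claim for
$Q^{j-l}$ with $l$ fixed. Fix also $i$, put $n=j-l-i$, and write
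\[
Q^{j-l}f(x_j)=\E\,Q^if(\Pi_nx_j+Z_n),\qquad
1\le|\Pi_n/\Pi_j|\le\underline\alpha^{-l-i}.
\]
By \eqref{e:escape}, $\PP(B_j^c,\ |\Pi_nx_j|>1)\to0$. So $B_j^c$ contributes at
most $\rho_i+o(1)$ in modulus to this expectation. On $B_j$, the modulus of
$\Pi_nx_j+Z_n$ tends to infinity in probability. If the slopes are positive,
its sign on $B_j$ is that of $x_j$, outside an event of vanishing probability.
Under (H4), $Q^if$ has the same limits at $\pm\infty$ as $f$. So $B_j$
contributes $f(\sgn(x_j)\infty)\PP(B_j)+o(1)$. Without (H4) it contributes at
most $\|f\|_\infty\PP(B_j)$ in modulus. Letting $j\to\infty$ and then
$i\to\infty$ proves the claim.

It suffices to prove (a)--(c) along arbitrary sequences $(x_j)$ in the stated
ranges. In (a), $\Pi_jx_j\to0$ by the law of large numbers, and the claim
applies.

Suppose $\sigma>0$. The central limit theorem for $\log|\Pi_j|$ shows that
\eqref{e:escape} holds for every sequence, and that
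\[
\PP(B_j)=\Phi\Big(\frac{\log|x_j|-\chi j}{\sigma\sqrt j}\Big)+o(1).
\]
Together with \eqref{e:claim}, this gives (b) and (c).

Suppose $\sigma=0$. Then $|\Pi_j|=e^{-\chi j}$ and $z_\delta=0$. In the two
cases of (b), \eqref{e:escape} holds, and $\PP(B_j)$ equals $0$ and $1$
respectively. Hence (b) holds again.
\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}\label{s:upper}

\textbf{Step 1.} We stop the tree when its size reaches the order $m^k$. Let
$b=\lambda_0a/2$, let $k$ be so large that $bm^k>1$, and put
\[
S=\inf\{i:\ N_i\ge bm^k\}.
\]
If $S$ is finite, then $S\ge1$ and $bm^k\le N_S<2bm^k$. We claim that, for a
suitable constant $K$, the event
\[
\mathcal E_k=\Big\{S\le k,\ \ \sum_{u\in\T_S^*}(1+|\zeta_u|^\gamma)\le Km^k\Big\}
\]
satisfies
\begin{equation}\label{e:good}
\PP(\mathcal E_k^c,\ W\ge a)\le Ce^{-cm^k}.
\end{equation}

By Lemma \ref{l:conc} and Markov's inequality,
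$\PP(W\ge a\mid\FF_k)\le\exp(N_k-\lambda_0am^k)$. Hence
$\PP(S>k,\,W\ge a)\le e^{-bm^k}$.

List the living cells in breadth-first order. Let $\xi_i$ be the number of
living daughters of the $i$-th cell, and let $\upsilon_i$ be the sum of
$|\zeta_v|^\gamma$ over these daughters. After completing the sequence by
independent copies in case of extinction, the pairs $(\xi_i,\upsilon_i)$ are
i.i.d. They have an exponential moment by (H3). By Chernoff's bound and a union
bound, outside an event of probability $Ce^{-cm^k}$ we have
$|X_\varnothing|^\gamma\le m^k$ and
\[
\sum_{i\le n}\xi_i\ge\frac{m+1}2\,n,\qquad
\sum_{i\le n}\upsilon_i\le(\E\upsilon_1+1)\,n\qquad
\text{for all }n\ge bm^k/2 .
\]
On $\{S\le k\}$, take $n=|\T_{S-1}^*|$, which is at least
$N_S/2\ge bm^k/2$. Since $\sum_{i\le n}\xi_i=n+N_S-1$, the first inequality
gives $n\le2N_S/(m-1)\le Cm^k$. The second then bounds the sum in
$\mathcal E_k$. This proves \eqref{e:good}.

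\medskip
\textbf{Step 2.} We bound the traits of most cells of generation $S$. The
argument is deterministic.

\begin{lem}\label{l:amp}
Put $\omega_k=1$ if $\kappa<1$, $\omega_k=k^\tau\log k$ if $\kappa=1$, and
$\omega_k=k^{C_0}e^{\Gamma k}$ if $\kappa>1$, where $C_0$ is a large enough
constant. For every $\eta>0$ there is $C$ such that, for all large $k$, on
$\mathcal E_k$,
\[
\#\{v\in\G_S^*:\ |X_v|>C\omega_k\}\le\eta N_S .
\]
\end{lem}

\begin{proof}
Write $N=N_S$, so that $\sum_{u\in\T_S^*}|\zeta_u|^\gamma\le CN$. For
$u\in\G_{S-j}^*$ let $L_u=\{v\in\G_S^*:u\preceq v\}$. Induction on $j$ gives
\begin{equation}\label{e:mass}
\sum_{v\in L_u}|A_{u,v}|^\gamma\le\bar\kappa^{\,j},\qquad
\bar\kappa=\max(\kappa,|\alpha_0'|^\gamma,|\alpha_1'|^\gamma).
\end{equation}

$\bullet$ \emph{The case $\kappa\le1$, $\gamma\le1$.} By \eqref{e:expand},
\eqref{e:mass} and subadditivity, $\sum_{v\in\G_S^*}|X_v|^\gamma\le CN$.
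Markov's inequality concludes.

$\bullet$ \emph{The case $\kappa\le1$, $\gamma>1$.} Let
$\gamma'=\gamma/(\gamma-1)$. Suppose that numbers $w_j$ satisfy
\begin{equation}\label{e:w}
\sum_{v\in L_u}|A_{u,v}|\le w_j^{1/\gamma}|L_u|^{1/\gamma'}
\qquad\text{for all }u\in\G_{S-j}^* .
\end{equation}
For each $j$, the sets $L_u$ with $u\in\G_{S-j}^*$ partition $\G_S^*$. So
\eqref{e:expand} and H\"older's inequality give
\begin{equation}\label{e:l1}
\sum_{v\in\G_S^*}|X_v|
\le\Big(\sum_{u\in\T_S^*}|\zeta_u|^\gamma\Big)^{1/\gamma}
\Big(N\sum_{j=0}^kw_j^{1/(\gamma-1)}\Big)^{1/\gamma'}
\le CN\Big(\sum_{j=0}^kw_j^{1/(\gamma-1)}\Big)^{1/\gamma'}.
\end{equation}
By \eqref{e:mass} and H\"older's inequality, \eqref{e:w} holds with
$w_j=\bar\kappa^{\,j}$. If $\kappa<1$, or if $\kappa=1$ and
$|\alpha_0|=|\alpha_1|$, the right side of \eqref{e:l1} is then at most
$CN\omega_k$. Markov's inequality concludes.

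If $\kappa=1$ and $|\alpha_0|\ne|\alpha_1|$, the same conclusion follows once
we prove \eqref{e:w} with $w_j=C(j+1)^{-1/2}$. Let $(U_j)$ be the random walk
started at $0$ whose steps equal $\log|\alpha_\iota|$ with probability
$|\alpha_\iota|^\gamma$. For $\lambda>0$ put
$V_j(x)=\E e^{-\lambda|x+U_j|}$. The variable $U_j$ lives on an arithmetic
progression with fixed non-zero step, and its atoms are binomial
probabilities. Hence $V_j\le C(j+1)^{-1/2}$. Moreover
\[
V_j(x)=\sum_{\iota=0,1}|\alpha_\iota|^\gamma V_{j-1}(x+\log|\alpha_\iota|),
\qquad V_{j-1}(x+y)\le e^{\lambda|y|}V_{j-1}(x).
\]
Since $|\alpha'_\iota|<1$, we can therefore fix $\lambda$ so small that
\[
|\alpha'_\iota|^\gamma V_{j-1}(x+\log|\alpha'_\iota|)\le V_j(x)
\qquad\text{for all }x,\ j\ge1,\ \iota\in\{0,1\}.
\]
By induction on $j$, according to the type of the division of $u$, we obtain
\[
\sum_{v\in L_u}|A_{u,v}|^\gamma\,V_0(x+\log|A_{u,v}|)\le V_j(x)
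\qquad(u\in\G_{S-j}^*,\ x\in\R).
\]
Take $x=-\log y$ with $y>0$. It follows that the sum of $|A_{u,v}|^\gamma$
over the $v\in L_u$ with $y\le|A_{u,v}|<ey$ is at most $C(j+1)^{-1/2}$.
Applying this to $y,ey,e^2y,\dots$ gives
\[
\sum_{v\in L_u}|A_{u,v}|\le y|L_u|+C(j+1)^{-1/2}\sum_{i\ge0}(e^iy)^{1-\gamma}.
\]
If $L_u\ne\emptyset$, the choice $y^\gamma=(j+1)^{-1/2}/|L_u|$ yields
\eqref{e:w} with $w_j=C(j+1)^{-1/2}$.

$\bullet$ \emph{The case $\kappa>1$.} Put
\[
k'=k+\frac{4\log k}{\log(2/m)},\qquad y=k^{4/\gamma}e^{\Gamma k'} .
\]
If $v\in\G_S^*$ and $|X_v|>(k+1)y$, then $|A_{u,v}\zeta_u|>y$ for some
$u\preceq v$. We count these pairs $(u,v)$, after sorting them into at most
$(k+1)^3$ classes $(i,n,d)$. Here $i=|u|$, $n$ is the number of cells $w$ with
$u\prec w\preceq v$ whose sister is alive, and $d$ is the number of these cells
whose last letter is $0$. Put $q=d/n$, or $q=1/2$ if $n=0$.

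Within a class, $i\le k-n$ and $|A_{u,v}|\le e^{-n\ell(q)}$. Given the tree
and $u$, the cell $v$ is determined by the $n$ letters chosen at the divisions
with two living daughters. So each $u$ is paired with at most
$\binom nd\le e^{nH(q)}$ cells $v$. The number of possible $u$ is at most
\begin{equation}\label{e:count}
\min\big(2^{k-n},\ Km^ky^{-\gamma}e^{-\gamma n\ell(q)}\big).
\end{equation}
There are three possibilities.

(i) Suppose $n(\log2-H(q))>k'\log(2/m)$. By the first bound in
\eqref{e:count}, the class has at most $2^k(m/2)^{k'}=m^kk^{-4}$ pairs.

(ii) Suppose (i) fails and $nH(q)\le k'\log m$. Then $(n/k',q)$ is
admissible, so $n(H(q)-\gamma\ell(q))\le\gamma\Gamma k'$. By the second bound
in \eqref{e:count}, the class has at most $Km^kk^{-4}$ pairs.

(iii) Suppose (i) fails and $nH(q)>k'\log m$. Then $s=\log m/H(q)$ is smaller
than $n/k'$, and $(s,q)$ is admissible. Thus
\[
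\gamma\Gamma k'\ge k'\log m-\gamma sk'\ell(q)\ge k\log m-\gamma n\ell(q).
\]
The second bound in \eqref{e:count} is then at most $Kk^{-4}<1$, and the class
is empty.

Altogether, at most $CN/k$ cells of $\G_S^*$ satisfy $|X_v|>(k+1)y$. Finally
$(k+1)y\le\omega_k$ if $C_0$ is large enough.
\end{proof}

\textbf{Step 3.} We deduce the following criterion.
\begin{quote}
\textbf{(U)} For every $\eta>0$ there is $C_1$ with the following property.
Suppose that $k\ge C_1$, that $r-k\ge C_1$, and that $R_jg(x)\le-\eta$ for all
$j\ge r-k$ and $|x|\le C_1\omega_k$. Then $I_r(f,\delta)\ge m^k/C_1$.
\end{quote}
Fix $i\le k$, put $j=r-i$, and work on the event
$\mathcal E_k\cap\{S=i\}$, which belongs to $\FF_i$. If $C_1$ is large, Lemma
\ref{l:amp} and the definition of $\mathcal E_k$ give
\[
\sum_{v\in\G_i^*}R_jg(X_v)\le-\frac{3\eta}4N_i,\qquad
\|g\|_\infty|\T_i^*|\le\frac\eta4\,t_jN_i .
\]
By \eqref{e:split} and \eqref{e:conc}, on this event
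$\PP(M_{\HH_r^*}(g)>0\mid\FF_i)\le2e^{-cN_i}\le2e^{-cbm^k}$. Summing over the
disjoint events $\{S=i\}$ and using \eqref{e:good}, we get
\[
\PP\big(M_{\HH_r^*}(g)>0,\ W\ge a\big)\le Ce^{-cm^k}.
\]
Since $\PP(W\ge a)>0$, this proves (U).

\medskip
\textbf{Step 4.} By Lemma \ref{l:forget}(a), for every $\chi'\in(0,\chi)$ and
all large $j$ we have $R_jg\le-\delta/2$ on $[-e^{\chi'j},e^{\chi'j}]$. So (U)
applies as soon as $k$ and $r-k$ are large and
$C_1\omega_k\le e^{\chi'(r-k)}$. With a suitable $\chi'$, this holds for large
$r$ for the following choices:
\begin{itemize}
\item if $\kappa<1$, $r-k$ is a large constant;
\item if $\kappa=1$, $r-k=\lceil\tau'(\log r)/\chi\rceil$, with any
$\tau'>\tau$;
\item if $\kappa>1$, $k=\lfloor\theta'r\rfloor$, with any
$\theta'\in(0,\theta)$, because then $\Gamma\theta'<\chi(1-\theta')$.
\end{itemize}
The bound $I_r(f,\delta)\ge m^k/C_1$ gives the three statements. \qed

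\subsection{Proof of Theorem \ref{t:exact}}

\textbf{Step 1.} We first show that, for bounded measurable $f$,
\begin{equation}\label{e:trivial}
I_r(f,\delta)\le Cm^r\quad\text{for large $r$, whenever }
\muf+\delta<\esssup f .
\end{equation}
Choose $\eta>0$ and a bounded set $B$ of positive Lebesgue measure on which
$g\ge\eta$. By Markov's inequality, the event
$\{W\ge a,\ |\T_r^*|\le Cm^r\}$ has probability at least $\PP(W\ge a)/2$ if
$C$ is large. This event depends only on the tree.

By (H3), a mother whose trait lies in a fixed bounded set gives all her living
daughters traits in $B$ with probability at least $c$. So, given the tree,
all the cells of $\T_r^*\setminus\{\varnothing\}$ have their trait in $B$ with
probability at least $c^{|\T_r^*|}$. When both events occur, we have
$|\T_r^*|\ge r+1$, and so $M_{\HH_r^*}(g)>0$ for large $r$. This proves
\eqref{e:trivial}.

Since $\muf+\Delta\le\esssup f$, Theorem \ref{t:upper} and \eqref{e:trivial}
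settle the case $\kappa<1$, and the case $\kappa=1$, $\tau=0$. From now on,
either $\kappa>1$, or $\kappa=1$ and $\tau>0$.

\medskip
\textbf{Step 2.} We construct configurations that nearly attain the bound of
Lemma \ref{l:amp}. A \emph{pattern of depth $n$} consists of a non-empty set
$\WW\subset\G_n$ and a real function $h$ on the set $\Pre$ of all prefixes of
words of $\WW$, with $h_\varnothing=0$. For words $u\preceq v$, let
$\alpha_{u,v}$ be the product of the $\alpha_\iota$ over the letters $\iota$ of
$v$ that follow $u$. The \emph{response} at $v\in\WW$ and the \emph{cost} of
the pattern are
\[
x_v=\sum_{u\preceq v}\alpha_{u,v}h_u\qquad\text{and}\qquad
\sum_{u\in\Pre}\big(n-|u|+1+|h_u|^\gamma\big).
\]

\begin{lem}\label{l:pattern}
For all large $n$ there is a pattern of depth $n$ with $|\WW|\ge m^n/D_n$, with
cost at most $D_nm^n$, and with $x_v^\sharp\ge y_n$ for all $v\in\WW$, where
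\[
(D_n,y_n)=\begin{cases}(n^C,\ c\,e^{\Gamma n})&\text{if }\kappa>1,\\
(C,\ c\,n^\tau)&\text{if }\kappa=1\text{ and }\tau>0.\end{cases}
\]
\end{lem}

\begin{proof}
For $n_0+n_1+n_2=n$, let $\WW(n_0,n_1,n_2,d)$ be the set of words made of
$n_0$ zeros, then $n_1$ arbitrary letters, then $n_2$ letters of which exactly
$d$ are zeros. It has $2^{n_1}\binom{n_2}d$ elements.

$\bullet$ \emph{The case $\kappa>1$.} Let $(s,q)$ attain the maximum in
\eqref{e:Gamma}, and put
\[
n_2=\lfloor s(n-1)\rfloor,\qquad d=\lfloor qn_2\rfloor,\qquad
n_1=\Big\lfloor(n-1)\frac{\log m-sH(q)}{\log2}\Big\rfloor .
\]
The two constraints \eqref{e:adm} give $n_1\ge0$ and $n_0=n-n_1-n_2\ge1$. Take
$\WW=\WW(n_0,n_1,n_2,d)$. By Stirling's formula, $|\WW|=m^nn^{O(1)}$. Let
$h_u=e^{snH(q)/\gamma}$ on the $2^{n_1}$ prefixes of length $n_0+n_1$, and
$h_u=0$ elsewhere. The cost is at most $(n+1)^2|\WW|+Cm^n$, and
\[
x_v^\sharp=e^{snH(q)/\gamma}|\alpha_0|^d|\alpha_1|^{n_2-d}\ge c\,e^{\Gamma n}.
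\]

$\bullet$ \emph{The case $\kappa=1$, $|\alpha_0|=|\alpha_1|$.} Both moduli
equal $2^{-1/\gamma}$. Let $n_1=\lfloor n\log_2m\rfloor$, $n_0=n-n_1\ge1$ and
$\WW=\WW(n_0,n_1,0,0)$. Put
\[
h_u=n^{-1/\gamma}\,2^{(n-|u|)/\gamma}\sgn(\alpha_{\varnothing,u})
\quad\text{if }|u|>n_0,
\]
and $h_u=0$ otherwise. Each of the last $n_1$ generations contributes
$2^{n_1}/n$ to $\sum|h_u|^\gamma$. So the cost is at most
$(n+1)^2+C2^{n_1}\le Cm^n$. All the non-zero terms of $x_v$ have the same sign
and have modulus $n^{-1/\gamma}$. Hence
$x_v^\sharp=n_1n^{-1/\gamma}\ge cn^\tau$.

$\bullet$ \emph{The case $\kappa=1$, $|\alpha_0|\ne|\alpha_1|$.} Let
$q=|\alpha_0|^\gamma$, so that $1-q=|\alpha_1|^\gamma$. Fix $s>0$ so small that
both inequalities in \eqref{e:adm} are strict. Put $n_2=\lfloor sn\rfloor$ and
$d=\lfloor qn_2\rfloor$. Let $n_1$ be the least integer with
$2^{n_1}\binom{n_2}d\ge m^n$. For large $n$, both $n_1$ and $n_0=n-n_1-n_2$ are
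positive. The set $\WW=\WW(n_0,n_1,n_2,d)$ satisfies $m^n\le|\WW|\le2m^n$.

Draw $v$ uniformly from $\WW$, and write $\mathbf E$ for the expectation. For
$j\le n_2$, let $u_j$ be the prefix of $v$ of length $n-j$, and let $l_j$ be
the number of zeros among the last $j$ letters of $v$. The variable $l_j$ is
hypergeometric and is determined by $u_j$. The prefix $u_j$ has
$\binom j{l_j}$ extensions in $\WW$. Thus, for every function $\varphi$,
\begin{equation}\label{e:prefix}
\sum_{u\in\Pre,\ |u|=n-j}\varphi(u)
=|\WW|\,\mathbf E\Big[\varphi(u_j)\Big/\binom j{l_j}\Big].
\end{equation}

Hoeffding's inequality for sampling without replacement \cite{Ho} states that
$|l_j-jd/n_2|>xj$ has probability at most $2e^{-2x^2j}$. Also
$\binom jl\ge2^{\min(l,j-l)}$. Taking $\varphi=1$ in \eqref{e:prefix}, we see
that there are at most $Ce^{-cj}|\WW|$ prefixes of length $n-j$, for
$j\le n_2$. For $j>n_2$ there are no more than for $j=n_2$. Therefore
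$\sum_{u\in\Pre}(n-|u|+1)\le Cm^n$.

Call $u_j$ \emph{central} if $n_2/2\le j\le n_2$ and
$|l_j-qj|\le2\sqrt{n_2}$. Put
\[
h_{u_j}=n^{-3/(2\gamma)}\,\alpha_0^{-l_j}\alpha_1^{-(j-l_j)}
\quad\text{if $u_j$ is central},
\]
and $h=0$ on the other prefixes. For central $u_j$, the local de
Moivre-Laplace theorem gives
\[
|h_{u_j}|^\gamma\Big/\binom j{l_j}
=\frac{n^{-3/2}}{\binom j{l_j}q^{l_j}(1-q)^{j-l_j}}\le\frac Cn .
\]
By \eqref{e:prefix}, $\sum|h_u|^\gamma\le Cm^n$.

The response $x_v$ equals $n^{-3/(2\gamma)}$ times the number of central
prefixes of $v$. We have $\mathbf E(l_j-qj)^2\le j/4+1$. So each $u_j$ with
$n_2/2\le j\le n_2$ fails to be central with probability at most $1/4$. By
Markov's inequality, at least half of the words of $\WW$ have at least $n_2/4$
central prefixes, and for these words $x_v\ge cn^\tau$. We discard the other
words. This does not increase the cost or change the remaining responses.
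\end{proof}

\textbf{Step 3.} We now force the process to follow a pattern, and obtain the
counterpart of (U).
\begin{quote}
\textbf{(L)} For every $\eta>0$ there is $C_2$ with the following property.
Put $(\omega_k^-,D_k')=(k^{-C_2}e^{\Gamma k},k^{C_2})$ if $\kappa>1$, and
$(\omega_k^-,D_k')=(k^\tau/C_2,C_2)$ if $\kappa=1$. Suppose that $k\ge C_2$,
that $r-k\ge C_2$, and that $R_{r-k}g(x)\ge\eta$ whenever
$x^\sharp\ge\omega_k^-$. Then $I_r(f,\delta)\le D_k'm^k$.
\end{quote}
Let $\eta'=\eta/(4\eta+4\|g\|_\infty)$ and $D=D_k$. Let $L$ be the least
positive integer such that
\begin{equation}\label{e:L}
(2/m)^L\ge2aD\qquad\text{and}\qquad2^L\ge D^2\max(1/\eta',\,L+1).
\end{equation}
Then $L=O(\log k)$ if $\kappa>1$, and $L=O(1)$ if $\kappa=1$. Take the pattern
of Lemma \ref{l:pattern} with depth $n=k-L$, and note that $D_n\le D$. Let
$\WW'\subset\G_k$ be the set of all extensions of the words of $\WW$ by $L$
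letters. Put $h_u=0$ for $u\notin\Pre$.

Since $p_{1,0}<1$, some type of division with at most one living daughter has
positive probability. Fix such a type, and call it \emph{thin}. Fix also a
bounded interval that contains $X_\varnothing$ with probability at least $1/2$.
Let $\mathcal D\in\FF_k$ be the following event:
\begin{itemize}
\item every strict prefix of a word of $\WW'$ has two living daughters, and
every other living cell of $\T_{k-1}$ makes a thin division;
\item $X_\varnothing$ lies in the fixed interval, and $|\zeta_u-h_u|\le1$ for
all $u\in\T_k^*\setminus\{\varnothing\}$.
\end{itemize}
The first condition determines $\T_k^*$. The living cells that are not
prefixes of words of $\WW'$ form non-branching lines. Each line starts at a
daughter of some $u\in\Pre$ and has at most $k-|u|$ cells in $\T_k$, and each
$u$ starts at most one line. Hence, on $\mathcal D$,
\begin{gather*}
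N_k\ge2^L|\WW|\ge2^Lm^n/D,\qquad |\G_k^*\setminus\WW'|\le Dm^n,\\
|\T_k^*|\le(L+1)Dm^n+2^{L+1}|\WW| .
\end{gather*}
By \eqref{e:L}, these bounds imply
\begin{equation}\label{e:onD}
N_k\ge2am^k,\qquad|\G_k^*\setminus\WW'|\le\eta'N_k,\qquad|\T_k^*|\le3N_k .
\end{equation}
The lower bound on the densities in (H3), and $|\WW|\le Dm^n$, give
\begin{equation}\label{e:PD}
-\log\PP(\mathcal D)\le C\Big(|\T_k^*|+\sum_{u\in\Pre}|h_u|^\gamma\Big)
\le C2^LDm^n ,
\end{equation}
where $\T_k^*$ is the prescribed tree.

Let $v\in\WW'$. On $\mathcal D$ we have $A_{u,v}=\alpha_{u,v}$ for all
$u\preceq v$. By \eqref{e:expand} and (H2), $X_v$ is within a constant of
$\sum_{u\preceq v}\alpha_{u,v}h_u$. Therefore
$X_v^\sharp\ge\underline\alpha^Ly_n-C\ge\omega_k^-$, provided $C_2$ is large.
With $j=r-k$, the assumptions of (L) and \eqref{e:onD} now give, on
$\mathcal D$,
\[
\sum_{v\in\G_k^*}R_jg(X_v)\ge\frac{3\eta}4N_k,\qquad
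\|g\|_\infty|\T_k^*|\le\frac\eta4\,t_jN_k .
\]
By \eqref{e:split}, \eqref{e:conc} and \eqref{e:concW}, on $\mathcal D$,
\[
\PP\big(M_{\HH_r^*}(g)>0,\ W\ge a\mid\FF_k\big)\ge1-4e^{-cN_k}\ge\frac12 .
\]
Together with \eqref{e:PD}, this proves (L).

\medskip
\textbf{Step 4.} Suppose $\kappa=1$ and $\tau>0$. Let $0<\tau'<\tau$,
$j=\lfloor\tau'(\log r)/\chi\rfloor$ and $k=r-j$. For fixed $z>z_\delta$ and
large $r$ we have $\omega_k^-\ge e^{\chi j+z\sqrt j}$. By Lemma
\ref{l:forget}(b) and (L),
\[
I_r(f,\delta)\le Cm^r\,r^{-\tau'(\log m)/\chi}.
\]
Letting $\tau'\uparrow\tau$ and using Theorem \ref{t:upper} gives the result.

Suppose $\kappa>1$. For $z\in\R$ put
\[
k=\Big\lfloor\theta r+\frac{z\sqrt{(1-\theta)r}}{\chi+\Gamma}\Big\rfloor,
\qquad j=r-k .
\]
Since $(\chi+\Gamma)\theta=\chi$ and $\sqrt j=\sqrt{(1-\theta)r}+O(1)$, we have
$\Gamma k=\chi j+z\sqrt j+O(1)$. So $\log\omega_k$ and $\log\omega_k^-$ are
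both equal to $\chi j+z\sqrt j+O(\log j)$.

If $z<z_\delta$, choose $z'\in(z,z_\delta)$. For large $r$ we have
$C_1\omega_k\le e^{\chi i+z'\sqrt i}$ for all $i\ge j$. Lemma
\ref{l:forget}(b) and (U) give $I_r(f,\delta)\ge m^k/C_1$.

If $z>z_\delta$, choose $z'\in(z_\delta,z)$. For large $r$ we have
$\omega_k^-\ge e^{\chi j+z'\sqrt j}$. Lemma \ref{l:forget}(b) and (L) give
$I_r(f,\delta)\le k^{C_2}m^k$.

Letting $z$ tend to $z_\delta$ from each side proves \eqref{e:main}. \qed

\subsection{Proof of Theorem \ref{t:large}}

By Lemma \ref{l:forget}(c), there is $\eta>0$ such that $R_jg\le-\eta$ on all
of $\R$ for all large $j$. Criterion (U), with $r-k$ a large constant, gives
$I_r(f,\delta)\ge cm^r$. The reverse bound is \eqref{e:trivial}. \qed

\subsection{Proof of Theorem \ref{t:nodeath}}

Here $m=2$ and $W=1$. Lemmas \ref{l:conc} and \ref{l:forget} do not use $m<2$.
Step 1 of Section \ref{s:upper} holds with $a=b=1$ and $S=k$. By Steps 3 and 4
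of that section, it is enough to prove Lemma \ref{l:amp} with $\omega_k=1$.

We have $\chi=-\frac12\log|\alpha_0\alpha_1|$, so the assumption reads
$\gamma\chi>\log2$. Choose $(\log2)/\gamma<\chi''<\chi'<\chi$. Fix a
configuration in $\mathcal E_k$, draw $v$ uniformly from $\G_k$, and let $u_j$
be its prefix of length $k-j$. For $y>0$, the probability that
$|\zeta_{u_j}|>ye^{\chi''j}$ for some $j$ is at most
\[
\sum_{j\ge0}K2^jy^{-\gamma}e^{-\gamma\chi''j}\le Cy^{-\gamma}.
\]
The letters of $v$ are i.i.d.\ and uniform. By the strong law of large
numbers, the probability that $|A_{u_j,v}|>ye^{-\chi'j}$ for some $j$ tends to
$0$ as $y\to\infty$, uniformly in $k$. Outside these two events,
\eqref{e:expand} gives $|X_v|\le Cy^2$. Taking $y$ large gives the required
form of Lemma \ref{l:amp}. \qed

\subsection{Proof of Proposition \ref{p:ks}}

Since $\mu=\mu Q$, the law $\mu$ has a positive density. So $F$ is continuous
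and $0<F<1$. The slopes are positive, so indicators of half-lines satisfy
(H4), with $0<\Delta<1$. For $\gamma=2$ we have $\tau=1/2$ if
$\alpha_0=\alpha_1$, and $\tau=1/4$ otherwise.

For $f=\mathbf 1_{(x,\infty)}$ we have $\Delta(f)=F(x)$ and
$J_r(\delta)\le I_r(f,\delta)$. Apply Theorem \ref{t:exact} with
$F(x)>\delta$, and then let $x\to\infty$. This gives the upper bounds on
$J_r(\delta)$.

Conversely, let $n>1/\delta$, and define $x_1,\dots,x_{n-1}$ by $F(x_i)=i/n$.
If $\sup|F_r-F|>\delta$, then $|F_r(x_i)-F(x_i)|>\delta-1/n$ for some $i$, by
monotonicity. Let $f$ range over the $2(n-1)$ indicators of half-lines
$(-\infty,x_i]$ and $(x_i,\infty)$. Since $\Delta(f)<1$, a union bound gives
\[
J_r(\delta)\ge\min_fI_r\big(f,(\delta-1/n)\Delta(f)\big)-\log(2n).
\]
Apply Theorem \ref{t:exact} to each term, and then let $n\to\infty$. This gives
the lower bounds. \qed

\begin{thebibliography}{99}

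\bibitem{AM}
{\sc Adamczak, R., and Mi{\l}o\'s, P.}
CLT for Ornstein-Uhlenbeck branching particle system.
{\em arXiv:1111.4559} (2011).

\bibitem{At}
{\sc Athreya, K.~B.}
Large deviation rates for branching processes I. Single type case.
{\em Ann. Appl. Probab. 4} (1994), 779--790.

\bibitem{BP}
{\sc Bitseki Penda, S.~V.}
Deviation inequalities for bifurcating Markov chains on Galton-Watson tree.
{\em arXiv:1302.3768} (2013).

\bibitem{BD}
{\sc Bitseki Penda, S.~V., and Djellout, H.}
Deviation inequalities and moderate deviations for estimators of parameters in
bifurcating autoregressive models.
{\em arXiv:1204.2355} (2012).

\bibitem{BDG}
{\sc Bitseki Penda, S.~V., Djellout, H., and Guillin, A.}
Deviation inequalities, moderate deviations and some limit theorems for
bifurcating Markov chains with application.
{\em arXiv:1111.7303} (2011).

\bibitem{BEG}
{\sc Bitseki Penda, S.~V., Escobar-Bach, M., and Guillin, A.}
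Transportation cost-information and concentration inequalities for bifurcating
Markov chains.
{\em arXiv:1501.06693} (2015).

\bibitem{BHO}
{\sc Bitseki Penda, S.~V., Hoffmann, M., and Olivier, A.}
Adaptive estimation for bifurcating Markov chains.
{\em arXiv:1509.03119} (2015).

\bibitem{CH}
{\sc Chen, X., and He, H.}
On large deviation probabilities for empirical distribution of branching
random walks: Schr\"oder case and B\"ottcher case.
{\em arXiv:1704.03776} (2017).

\bibitem{CS}
{\sc Cowan, R., and Staudte, R.~G.}
The bifurcating autoregressive model in cell lineage studies.
{\em Biometrics 42} (1986), 769--783.

\bibitem{SGM}
{\sc De Saporta, B., G\'egout-Petit, A., and Marsalle, L.}
Parameters estimation for asymmetric bifurcating autoregressive processes with
missing data.
{\em Electron. J. Stat. 5} (2011), 1313--1353.

\bibitem{DM}
{\sc Delmas, J.-F., and Marsalle, L.}
Detection of cellular aging in a Galton-Watson process.
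{\em Stochastic Process. Appl. 120} (2010), 2495--2519.

\bibitem{Gu}
{\sc Guyon, J.}
Limit theorems for bifurcating Markov chains. Application to the detection of
cellular aging.
{\em Ann. Appl. Probab. 17} (2007), 1538--1569.

\bibitem{Ho}
{\sc Hoeffding, W.}
Probability inequalities for sums of bounded random variables.
{\em J. Amer. Statist. Assoc. 58} (1963), 13--30.

\bibitem{LP}
{\sc Louidor, O., and Perkins, W.}
Large deviations for the empirical distribution in the branching random walk.
{\em Electron. J. Probab. 20} (2015).

\bibitem{ZZ}
{\sc Zhang, S., and Zhu, Y.}
A large-deviation principle for the empirical distribution of a regular
branching random walk.
{\em arXiv:2609.08714} (2026).

\end{thebibliography}

\end{document}
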